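# THE EXACT ALMOST SURE ERROR IN ESTIMATING THE DISTRIBUTION OF MULTIVARIATE MAXIMA UNDER THE DOMAIN OF ATTRACTION CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ have continuous marginals and lie in the domain of attraction of a multivariate extreme value distribution $G$. From $n$ i.i.d. observations we estimate $F^N$, the distribution of the maximum of $N=N(n)\to\infty$ future observations. For every $G$ and every such sequence we determine the smallest almost sure limiting error, in the supremum norm, that an estimator can guarantee on the whole domain of attraction of $G$. In particular, suppose that $N\log\log n/n\to c$. Strong consistency is then possible if $c=0$ and impossible if $c=\infty$. For $0<c<\infty$ it is possible exactly when $G$ satisfies an explicit condition, which holds if all extreme value indices are at least $-1/2$. A single estimator, which does not use $G$, is strongly consistent in all the possible cases.

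**Key words.** Multivariate extreme value, stable tail dependence function, almost sure convergence, law of the iterated logarithm, Chernoff information

## 1. Introduction and Theorems

Let $X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbb R^m$, $m\ge1$, whose distribution function $F$ has continuous marginals $F_1,\dots,F_m$. Operations on vectors are taken coordinatewise. We write $F\in D(G)$ if
$$F^N(a_Nx+b_N)\to G(x)\qquad(N\to\infty)\tag{1.1}$$
for some vectors $a_N>0$ and $b_N$, where $G$ has non-degenerate marginals $G_i$. Denote the class of all such limits by $\mathcal G$. Each $G\in\mathcal G$ has the form
$$G(x)=\exp\{-l(-\log G_1(x_1),\dots,-\log G_m(x_m))\},$$
where $l$ is the stable tail dependence function (STDF). The function $l$ and the extreme value indices $\gamma_1,\dots,\gamma_m$ of the marginals determine the type of $G$; see [10].

The type can be estimated under (1.1) alone. Huang [12] showed that the empirical STDF built from $k$ upper order statistics is weakly consistent. Qi [16] obtained almost sure convergence for every sequence $k=k(n)$ with $k/n\to0$ and $k/\log\log n\to\infty$. The same condition appears for the Hill estimator in [3]. For rates of convergence and finite sample bounds see [1], [6] and [9].

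To assess the risk of extreme events one needs $F^N$ itself, so the norming constants must be estimated as well. Estimating $F^N$ in the supremum norm amounts to estimating, with small relative error, the probabilities $1-F(x)$ of order $1/N$. Results such as [11] do this under second order conditions, and [18] proves almost sure convergence on a logarithmic scale under a different tail model. Kiefer [14] showed that the empirical distribution function loses strong relative consistency at probabilities of order $\log\log n/n$.

This paper determines what any estimator of $F^N$ can achieve almost surely when only (1.1) is assumed. As in [16], the sequence involved need not be monotone or regular.

Let $N=N(n)\to\infty$ be positive integers. Put
$$k(n)=\frac n{N(n)},\qquad k_r=\min_{2^r\le n<2^{r+1}}k(n),\qquad c^*=\inf\Big\{c>0:\sum_re^{-ck_r}<\infty\Big\},\tag{1.2}$$
with $\inf\emptyset=\infty$. If $N\log\log n/n\to c\in[0,\infty]$, then $c^*=c$.

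Let $\Lambda_G$ be the exponent measure of $G$ on $[-\infty,\infty)^m$, so that $\Lambda_G\{y:y\not\le x\}=-\log G(x)$. A coordinate that does not exceed the left endpoint of $G_i$ is recorded as $-\infty$. Suppose that $\Lambda_G$ and $\Lambda_{G'}$ have densities $f$ and $f'$ with respect to a common measure. Their Chernoff information is
$$C(G,G')=\sup_{0<s<1}\int\big\{sf+(1-s)f'-f^sf'^{\,1-s}\big\}\in[0,\infty].$$
With $\|\cdot\|$ the supremum norm on $\mathbb R^m$, define
$$e_G(c)=\tfrac12\sup\{\|G-G'\|:G'\in\mathcal G,\ C(G,G')\le c\},\qquad0\le c\le\infty.\tag{1.3}$$
This function depends only on the type of $G$. Clearly $e_G(0)=0$ and $e_G(\infty)=1/2$.

An *estimator* is a sequence of real functions $\hat G_n(x)$, $x\in\mathbb R^m$, that are measurable in $X_1,\dots,X_n$ for each $x$. It may depend on the sequence $N(n)$.

**Theorem 1.1.** *Let $G\in\mathcal G$ and $N(n)\to\infty$.*

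(i) *There is an estimator, depending on the type of $G$, such that for every $F\in D(G)$,*
$$\limsup_{n\to\infty}\|\hat G_n-F^{N(n)}\|\le e_G(c^*)\quad\text{almost surely.}$$

(ii) *For every estimator and every $\eta<e_G(c^*)$ there is an $F\in D(G)$ such that*
$$\limsup_{n\to\infty}\|\hat G_n-F^{N(n)}\|\ge\eta\quad\text{almost surely.}$$
*If $c^*<\infty$, this $F$ can be chosen among the translates of $G$.*

Thus, when $N\log\log n/n\to\infty$, no estimator guarantees more than the constant $1/2$ does, even if $l$ and all the $\gamma_i$ are known. Not knowing them costs at most a factor of two.

**Theorem 1.2.** *Let $N(n)\to\infty$ and $c^*<\infty$. There is one estimator, with values in $\mathcal G$, such that for every $G\in\mathcal G$ and every $F\in D(G)$,*
$$\limsup_{n\to\infty}\|\hat G_n-F^{N(n)}\|\le2e_G(c^*)\quad\text{almost surely.}$$

We do not know whether the factor 2 can be removed. It plays no role in the question of consistency. Call $G$ *rigid* if $C(G,G')=\infty$ for all $G'\in\mathcal G$ other than $G$.

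**Corollary 1.3.** *Let $G\in\mathcal G$ and $N(n)\to\infty$. An estimator with $\|\hat G_n-F^{N(n)}\|\to0$ almost surely for all $F\in D(G)$ exists if and only if either $c^*=0$, or $c^*<\infty$ and $G$ is rigid. The estimator of Theorem 1.2 serves in all these cases.*

Rigidity can be read off from the indices and the STDF. Let $\mu$ be the measure on $\mathbb E=[0,\infty]^m\setminus\{(\infty,\dots,\infty)\}$ with
$$\mu\{z:z_i<y_i\text{ for some }i\}=l(y).$$
Its restriction to $\{z_i\le1\}$ is a probability measure. Let $R^{(i)}$ be distributed as $z/z_i$ under this restriction. Write $h^2=\int(\sqrt f-\sqrt{f'})^2$ for the squared Hellinger distance between two measures, or between the laws of two random vectors.

**Theorem 1.4.** *A distribution $G\in\mathcal G$ fails to be rigid if and only if there are $\gamma<-1/2$ and $\theta\in\mathbb R^m\setminus\{0\}$ such that, for every $i$ with $\theta_i\ne0$, we have $\gamma_i=\gamma$ and*
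$$\int_0^1h^2\big(W^{(i)},\,(1-t)W^{(i)}+t\theta/\theta_i\big)\,t^{-1+1/\gamma}\,dt<\infty,\qquad W^{(i)}=(R^{(i)})^{|\gamma|}.\tag{1.4}$$
*In particular, $G$ is rigid if all $\gamma_i\ge-1/2$.*

*If $m=2$ and $\gamma_1<-1/2\le\gamma_2$, then $G$ fails to be rigid exactly when the law of $\log R^{(1)}_2$, restricted to $\mathbb R$, has a density $p$ with $\sqrt p$ in the Sobolev space $H^{1/(2|\gamma_1|)}(\mathbb R)$.*

In this bivariate case, independence and the Hüsler–Reiss model (normal $p$) are not rigid, whereas complete dependence is. If $p$ is uniform on $[0,1]$, then $G$ is rigid exactly when $\gamma_1\ge-1$.

For an explicit value of (1.3), take $m=1$ and $G(x)=e^x$, $x\le0$. By Lemma 2.2 only translates of $G$ matter when $c<\infty$. A shift by $\theta$ has Chernoff information $|\theta|$, so
$$e_G(c)=(1-e^{-c})/2.$$
The marginal errors of the $N$th power of the empirical distribution function are distribution-free. By Theorem 1.1(ii), that estimator therefore fails to be strongly consistent for every $F$ as soon as $c^*>0$. For rigid $G$, the domain of attraction condition extends the attainable range from $N=o(n/\log\log n)$ to $N=O(n/\log\log n)$.

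Several ideas in the proofs come from earlier work. Lemma 2.1 is the upper half of a functional law of the kind found by Deheuvels and Mason [4]. Irregular sequences are handled there by grouping values of $k(n)$, as in Lemma 2.2 of [16]. Expressing an optimal error through a modulus such as (1.3) follows Donoho and Liu [5]. Iterated logarithm lower bounds go back to Farrell [8], and Lemma 2.5 is a variant of the reduction to a sequence of binary tests used by Duchi and Haque [7]. In one dimension, the boundary $\gamma=-1/2$ and the associated Poisson limit experiments are known from [17] and [13].

Section 2 contains five lemmas, and the theorems are proved in Section 3.

## 2. Lemmas

We use the following standard facts [10, Chapter 6]. The measure $\mu$ has Lebesgue marginals on $[0,\infty)$ and satisfies $\mu(tA)=t\mu(A)$. The set of STDFs is compact under locally uniform convergence. If $F\in D(G)$ and $U_j=(1-F_i(X_{j,i}))_{i\le m}$, then
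$$L\,P(LU_1\in\cdot)\to\mu\quad\text{vaguely on }\mathbb E\text{ as }L\to\infty.\tag{2.1}$$

For $H\in\mathcal G$ and $0<s<\infty$, let $g_i^H(s)$ be the solution $x$ of $-\log H_i(x)=s$. It has the form $b+a(s^{-\gamma}-1)/\gamma$. Put $g_i^H(\infty)=-\infty$ and $g=g^G$. Then $\Lambda_G$ is the image of $\mu$ under $g$.

For two measures define $I(\nu|\Lambda)=\int(f\log f-f+1)\,d\Lambda$ if $d\nu=f\,d\Lambda$, and $I(\nu|\Lambda)=\infty$ if $\nu\not\ll\Lambda$. Suppose that both measures are carried by an increasing union of sets $E_K$ on which they are finite. Then
$$I(\nu|\Lambda)=\sup_\varphi\Big\{\int\varphi\,d\nu-\int(e^\varphi-1)\,d\Lambda\Big\},\tag{2.2}$$
the supremum being over bounded measurable $\varphi$ vanishing outside some $E_K$. One inequality follows from $tf-e^t+1\le f\log f-f+1$. For the other, truncate $\log f$, or take large multiples of the indicator of a $\Lambda$-null set.

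Since $p\log(p/q)-p\ge-q$, the choice $q=f^sf'^{\,1-s}$ gives
$$C(G,G')\le\max\{I(\nu|\Lambda_G),I(\nu|\Lambda_{G'})\}\quad\text{for every }\nu.\tag{2.3}$$

**Lemma 2.1.** *Let $F\in D(G)$ and $c^*<\infty$, and set $\nu_n=\frac Nn\sum_{j\le n}\delta_{NU_j}$. Almost surely, $(\nu_n)$ is vaguely relatively compact on $\mathbb E$ and each limit point $\nu$ satisfies $I(\nu|\mu)\le c^*$.*

**Proof.** Fix $c>c^*$, $\delta>0$ and a continuous $\varphi$ with compact support. Note that $k_r\to\infty$. Put $\psi(z)=\max_{1\le s\le1+\delta}\varphi(sz)$, which is also continuous with compact support. Let $L(n)$ be the largest integer power of $1+\delta$ not exceeding $N(n)$. Then $\varphi(Nz)\le\psi(L(n)z)$.

For a fixed power $L$,
$$Z_n^L=\exp\Big\{\sum_{j\le n}\psi(LU_j)-n\log Ee^{\psi(LU_1)}\Big\}$$
is a positive martingale with mean one. For each value $L$ taken by $L(n)$ on $2^r\le n<2^{r+1}$, let $v_{r,L}$ be the least corresponding value of $k(n)$. By the maximal inequality,
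$$P\big(\sup_n\log Z_n^L>cv_{r,L}\big)\le e^{-cv_{r,L}}.$$

We have $v_{r,L}\ge k_r$ and $2^r/((1+\delta)L)<v_{r,L}<2^{r+1}/L$. So each interval $[2^ik_r,2^{i+1}k_r)$ contains $v_{r,L}$ for at most $A_\delta$ values of $L$, where $A_\delta$ depends only on $\delta$. Once $ck_r\ge1$,
$$\sum_Le^{-cv_{r,L}}\le A_\delta\sum_{i\ge0}e^{-c2^ik_r}\le2A_\delta e^{-ck_r}.$$
This is summable in $r$. Hence, almost surely, $\log Z_n^{L(n)}\le ck(n)$ for all large $n$. Since $\log x\le x-1$, it follows that
$$\int\varphi\,d\nu_n\le c+N\,E\big(e^{\psi(L(n)U_1)}-1\big).$$
Apply (2.1), and then let $\delta\downarrow0$ and $c\downarrow c^*$ along sequences. This gives
$$\limsup_n\int\varphi\,d\nu_n\le c^*+\int(e^\varphi-1)\,d\mu\quad\text{almost surely.}$$

Use this simultaneously for countable dense sets of continuous functions supported in $\{\min_iz_i\le T\}$, $T=1,2,\dots$, including non-negative functions equal to one on $\{\min_iz_i\le T-1\}$. The masses of compact sets stay bounded, so $(\nu_n)$ is relatively compact. Every limit point satisfies
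$$\int\varphi\,d\nu-\int(e^\varphi-1)\,d\mu\le c^*$$
for all continuous $\varphi$ with compact support. By approximation the same holds for bounded measurable $\varphi$ with compact support. Now use (2.2). ∎

For $t>0$ let $T_t$ be the coordinatewise affine map with $T_tg(z)=g(tz)$. Its slopes are $t^{-\gamma_i}$. Write $G_\theta=G(\cdot-\theta)$ and $\theta^{(t)}=(t^{-\gamma_i}\theta_i)_{i\le m}$. By the homogeneity of $\mu$,
$$T_t\ \text{ maps }\ t\Lambda_{G_\theta}\ \text{ to }\ \Lambda_{G_{\theta^{(t)}}},\qquad\text{so}\qquad C(G,G_{\theta^{(t)}})=t\,C(G,G_\theta).\tag{2.4}$$

**Lemma 2.2.** *For $G,G'\in\mathcal G$,*
$$\tfrac12h^2(\Lambda_G,\Lambda_{G'})\le C(G,G')\le h^2(\Lambda_G,\Lambda_{G'}).$$
*If these quantities are finite, then $G'=G_\theta$, where $\theta_i=0$ unless $\gamma_i<-1/2$.*

**Proof.** The integrand defining $C$ is non-negative and concave in $s$. It is therefore at most twice its value at $s=1/2$, and that value is $(\sqrt f-\sqrt{f'})^2/2$. This proves the inequalities.

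Suppose that $h=h(\Lambda_G,\Lambda_{G'})<\infty$. For every Borel set $A$, the numbers $\Lambda_G(A)^{1/2}$ and $\Lambda_{G'}(A)^{1/2}$ are either both infinite or differ by at most $h$. Take $A=\{y_i>x\}$. Then $G_i$ and $G_i'$ have the same left endpoint, and $\log G_i'(x)/\log G_i(x)\to1$ as $x$ decreases to it.

Each of $-\log G_i$ and $-\log G_i'$ has one of the forms
$$a(x-b)^{-\alpha},\qquad ae^{-\alpha x},\qquad a(b-x)_+^\alpha.$$
The two functions must therefore coincide, except possibly for the value of $b$ in the third form. Next take $A=\{y:y\not\le g(sz)\}$ with $z\in(0,\infty)^m$, and let $s\to\infty$. This shows that the STDFs coincide. So $G'=G_\theta$, with $\theta_i=0$ unless $\gamma_i<0$.

If $\theta_i\ne0$, put $\alpha=-1/\gamma_i$. Projection onto the $i$th coordinate does not increase the Hellinger distance, so
$$\int_1^\infty\big\{(v+|\theta_i|)^{(\alpha-1)/2}-v^{(\alpha-1)/2}\big\}^2dv<\infty.$$
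This forces $\alpha<2$, that is, $\gamma_i<-1/2$. ∎

We next introduce a measure of fit. Given $H\in\mathcal G$ and $K\ge1$, cut the $i$th axis into right-closed intervals at the points $g_i^H(j2^{-K})$, $1\le j\le4^K$. Products of these intervals are the *cells of order $K$* of $H$. The *lowest cell* is the product of the lowest intervals. All other cells have finite $\Lambda_H$-measure. For a measure $\lambda$ that is finite on these other cells, set
$$Q_K(\lambda,H)=\sup_\varphi\Big\{\int\varphi\,d\lambda-\int(e^\varphi-1)\,d\Lambda_H\Big\}.$$
Here $\varphi$ is constant on each cell, vanishes on the lowest cell, and satisfies $|\varphi|\le K$.

The quantity $Q_K$ is non-decreasing in $K$ and is a continuous function of the masses of the cells. It is unchanged when the same increasing coordinatewise affine map is applied to $\lambda$ and $H$.

Given $G$, say that $\lambda_n\to\lambda$ *on cells* if the following holds. Cut each axis at a fixed finite number of points, which depend on $n$ and converge to distinct limits above the left endpoint of $G_i$. Then the $\lambda_n$-mass of each cell but the lowest converges to the $\lambda$-mass of the limiting cell.

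**Lemma 2.3.** *Suppose that $\lambda_n\to\lambda$ on cells and $I(\lambda|\Lambda_G)\le c<\infty$. Let $H_n\in\mathcal G$.*

(a) *If $\|H_n-G\|\to0$, then $\limsup_nQ_K(\lambda_n,H_n)\le c$ for every $K$.*

(b) *If $\limsup_nQ_K(\lambda_n,H_n)\le c$ for every $K$, then a subsequence of $(H_n)$ converges uniformly to some $G'\in\mathcal G$ with $I(\lambda|\Lambda_{G'})\le c$.*

**Proof.** (a) The cut points and the STDF of $H_n$ converge to those of $G$. The $\Lambda_{H_n}$-masses of the cells are fixed linear combinations of values of the STDF. Hence $Q_K(\lambda_n,H_n)\to Q_K(\lambda,G)$, which is at most $c$ by (2.2).

(b) Let $s\ge40(c+1)$ be an integer, and take $K$ with $2^K\ge s$. In $Q_K$ choose $\varphi=\pm1$ on $\{y_i>g_i^{H_n}(s)\}$ and $\varphi=0$ elsewhere. For large $n$ this gives
$$(1-e^{-1})s-c-1\le\lambda_n\{y_i>g_i^{H_n}(s)\}\le(e-1)s+c+1,$$
so this mass lies in $(s/2,2s)$. In the same way, (2.2) shows that $\lambda\{y_i>g_i(t)\}\in(t/2,2t)$ for $t\ge10(c+1)$. Taking $t=4s$ and $t=s/4$, we obtain for large $n$
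$$g_i(4s)<g_i^{H_n}(s)<g_i(s/4).\tag{2.5}$$

Apply (2.5) to $s$, $20s$ and $400s$. The three corresponding quantiles $x_1>x_2>x_3$ of the $i$th marginal of $H_n$ stay in disjoint compact intervals. The index $\gamma$ of this marginal satisfies $20^\gamma=(x_1-x_2)/(x_2-x_3)$. So its index, location and scale stay in a compact subset of the parameter space.

Since the STDFs form a compact set, a subsequence of $(H_n)$ converges to some $G'\in\mathcal G$. The convergence is uniform because $G'$ is continuous. By (2.5), $g_i(4s)\le g_i^{G'}(s)\le g_i(s/4)$ for all large integers $s$. Hence $G_i'$ and $G_i$ have the same left endpoint, and all cut points of $G'$ lie above it. Convergence on cells now gives $Q_K(\lambda,G')\le c$ for every $K$.

Let $\mathcal A$ be the $\sigma$-field generated by all cells of $G'$. By approximation,
$$\int\varphi\,d\lambda-\int(e^\varphi-1)\,d\Lambda_{G'}\le c\tag{2.6}$$
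for every bounded $\mathcal A$-measurable $\varphi$ that vanishes on the lowest cell of some order.

Let $B$ be the set of points with some coordinate $y_i$ at or above the right endpoint of $G_i'$. Then $B\in\mathcal A$ and $\Lambda_{G'}(B)=0$, so (2.6) yields $\lambda(B)=0$. Both measures are thus carried by the points, other than $(-\infty,\dots,-\infty)$, each of whose coordinates is either $-\infty$ or interior to the support of $G_i'$. On this set $\mathcal A$ induces the Borel $\sigma$-field. So (2.2) and (2.6) give $I(\lambda|\Lambda_{G'})\le c$. ∎

The last two lemmas serve the lower bound.

**Lemma 2.4.** *Let $0<c_q<c^*$ and $B_q\ge2$ for $q=2,3,\dots$. There are integers $n_1<n_2<\cdots$ and a non-decreasing sequence of integers $q_j\ge2$ tending to infinity such that, with $t_j=1/N(n_j)$,*
$$B_{q_j}t_j\le\min(t_{j-1},1/n_{j-1})\quad(j\ge2),\qquad\sum_j\exp(-c_{q_j}n_jt_j)=\infty.\tag{2.7}$$

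**Proof.** It suffices to obtain (2.7) with fixed constants $c<c^*$ and $B\ge2$ in place of $c_{q_j}$ and $B_{q_j}$. Indeed, for each $q$ we can then take a finite stretch of the sequence belonging to $(c_q,B_q)$ that contributes at least one to the sum. Since $N(n)\to\infty$, each stretch can start late enough to be joined to the preceding one.

Let $n(r)\in[2^r,2^{r+1})$ attain $k_r$, and put $t(r)=1/N(n(r))$. If $\liminf k_r<\infty$, a sufficiently sparse subsequence with bounded $k_r$ will do.

Otherwise, discard the finitely many $r$ with $k_r<1$ and put $d_r=\log_2(2Bk_r)$. Examine the indices in non-decreasing order of $k_r$. Retain $r$ if its distance from every index retained before is at least $d_r$.

Any two retained indices $s<r$ satisfy $r-s\ge\max(d_r,d_s)$. Hence
$$n(s)t(r)\le2^{s+1-r}k_r\le1/B.$$
Since also $t(s)\ge1/n(s)$, the first condition in (2.7) holds.

For every $r$ there is a retained $s$ with $k_s\le k_r$ and $|r-s|<d_r$. The latter inequality means $k_r>2^{|r-s|}/(2B)$. Choose $c'\in(c,c^*)$. Then
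$$\infty=\sum_re^{-c'k_r}\le\sum_{s\text{ retained}}e^{-ck_s}\sum_{d\in\mathbb Z}\exp\{-(c'-c)2^{|d|}/(2B)\}.$$
The inner sum is finite, so the second condition holds too. ∎

For probability measures put $\Delta(P,P')=\int\min(dP,dP')$. Applying the same random transformation to $P$ and $P'$ cannot decrease $\Delta$.

**Lemma 2.5.** *Let $F_\varepsilon$, $\varepsilon\in\{0,1\}^{\mathbb N}$, be a measurable family of distributions. Let $\Delta_j(n)$ be the infimum of $\Delta(F_\varepsilon^{\otimes n},F_{\varepsilon'}^{\otimes n})$ over pairs $\varepsilon,\varepsilon'$ that differ only in place $j$. Suppose that $n_1<n_2<\cdots$ satisfy*
$$\Delta_j(n_{j-1})\to1,\qquad\sum_j\Delta_j(n_j)=\infty.\tag{2.8}$$
*Let $\hat\varepsilon_j\in\{0,1\}$ be measurable functions of $\varepsilon_1,\dots,\varepsilon_{j-1},X_1,\dots,X_{n_j}$. Then for some $\varepsilon$, under sampling from $F_\varepsilon$, almost surely $\hat\varepsilon_j\ne\varepsilon_j$ infinitely often.*

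**Proof.** Let the $\varepsilon_j$ be independent fair coins and, given $\varepsilon$, sample from $F_\varepsilon$. Put
$$\mathcal F_j=\sigma(\varepsilon_1,\dots,\varepsilon_j,X_1,\dots,X_{n_j}),\qquad\mathcal H_j=\sigma\big((\varepsilon_p)_{p\ne j},X_1,\dots,X_{n_{j-1}}\big)\supset\mathcal F_{j-1}.$$
Let $\pi_j$ be the smaller of $P(\varepsilon_j=0|\mathcal H_j)$ and $P(\varepsilon_j=1|\mathcal H_j)$. Then $\pi_j\le1/2$ and $E\pi_j\ge\Delta_j(n_{j-1})/2\to1/2$.

Given $\mathcal H_j$, the guess $\hat\varepsilon_j$ is a test between two simple hypotheses based on $n_j-n_{j-1}$ new observations. Therefore
$$P(\hat\varepsilon_j\ne\varepsilon_j|\mathcal H_j)\ge\pi_j\Delta_j(n_j).$$
With $Y_j=E(\pi_j|\mathcal F_{j-1})$, we get $P(\hat\varepsilon_j\ne\varepsilon_j|\mathcal F_{j-1})\ge Y_j\Delta_j(n_j)$.

Since $Y_j\to1/2$ in $L^1$, (2.8) shows that
$$\sum_{j\le J}Y_j\Delta_j(n_j)\Big/\sum_{j\le J}\Delta_j(n_j)\to\tfrac12\quad\text{in }L^1.$$
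So $\sum_jY_j\Delta_j(n_j)=\infty$ almost surely. By Lévy's conditional Borel–Cantelli lemma there are almost surely infinitely many errors. Fubini's theorem provides the required $\varepsilon$. ∎

## 3. Proofs of Theorems

**Proof of Theorem 1.1(i).** If $c^*=\infty$, take $\hat G_n=1/2$. Assume that $c^*<\infty$, and write $\rho=e_G(c^*)$.

The class $\mathcal G$ consists of continuous distribution functions, so it is separable in the supremum norm. Fix a countable dense subset $\mathcal G_0$, and put $\lambda_n=\frac Nn\sum_{j\le n}\delta_{X_j}$. Call $H\in\mathcal G_0$ *$K$-admissible* at time $n$ if
$$Q_K(\lambda_n,H)\le c^*+1/K.$$
The admissible sets decrease in $K$. Let $D_{n,K}$ be the diameter of the $K$-admissible set, taken to be zero if the set is empty.

Let $F\in D(G)$. Choose $G^{(n)}\in\mathcal G_0$ within $1/n$ of $G((\cdot-b_N)/a_N)$. Then $\|G^{(n)}-F^N\|\to0$. We claim that almost surely
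$$\text{for every }K,\ G^{(n)}\text{ is }K\text{-admissible for all large }n,\tag{3.1}$$
$$\lim_{K\to\infty}\limsup_{n\to\infty}D_{n,K}\le2\rho.\tag{3.2}$$

Almost surely no $F_i(X_{j,i})$ equals one of the countably many values at which $F_i$ is flat. Then $X_{j,i}>x$ is equivalent to $U_{j,i}<1-F_i(x)$, for all $x$. Fix an outcome for which this and the conclusion of Lemma 2.1 hold.

By invariance we may work at time $n$ in the coordinates $(x-b_N)/a_N$. Every subsequence has a further subsequence along which $\nu_n\to\nu$ with $I(\nu|\mu)\le c^*$. In particular, $\nu$ gives no mass to the hyperplanes $\{z_i=s\}$, $0\le s<\infty$. If $x_n\to x$ and $G_i(x)>0$, then (1.1) gives
$$N\{1-F_i(a_{N,i}x_n+b_{N,i})\}\to-\log G_i(x).$$
Hence, along this subsequence, $\lambda_n$ converges on cells to the image $\lambda$ of $\nu$ under $g$, and $I(\lambda|\Lambda_G)\le c^*$. Lemma 2.3(a) now proves (3.1).

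Suppose that (3.2) fails. Then there are $\delta>0$, times $n_K\to\infty$, and pairs of distributions that are $K$-admissible at time $n_K$ and more than $2\rho+\delta$ apart. Pass to a subsequence as above and apply Lemma 2.3(b) twice. We obtain $G',G''\in\mathcal G$ with
$$\|G'-G''\|\ge2\rho+\delta,\qquad I(\lambda|\Lambda_{G'})\le c^*,\qquad I(\lambda|\Lambda_{G''})\le c^*.$$
By (2.3), both $C(G,G')$ and $C(G',G'')$ are at most $c^*$. By Lemma 2.2, $G'$ is a translate of $G$. So $\|G'-G''\|\le2e_{G'}(c^*)=2\rho$, a contradiction. This proves (3.2).

We now define the estimator. Fix $x$. For $1\le K\le n$ let $J_K$ be the closed convex hull of the values $H(x)$ over all $K$-admissible $H$. Put $J_0=[0,1]$ and $J_{n+1}=\emptyset$. Let $K_0$ be the last index for which $J_{K_0}$ is non-empty and has length at least $2\rho$. Let $J$ be the leftmost closed interval of length $2\rho$ such that
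$$J_{K_0+1}\subset J\subset J_{K_0}.$$
Define $\hat G_n(x)$ as the midpoint of $J$. It is measurable because $\mathcal G_0$ is countable.

For each $K\le n$, either $J_K\subset J$ or $J\subset J_K$. Thus, whenever $G^{(n)}$ is $K$-admissible,
$$\|\hat G_n-G^{(n)}\|\le\max(\rho,\ D_{n,K}-\rho).$$
Let $n\to\infty$ and then $K\to\infty$, and use (3.1) and (3.2). ∎

**Proof of Theorem 1.1(ii).** Let $P_\Lambda$ be the law of a Poisson process with $\sigma$-finite intensity $\Lambda$. We need two known results. First, if $\Lambda$ and $\Lambda'$ have densities $f$ and $f'$, then [15, Chapter 3]
$$\int dP_\Lambda^s\,dP_{\Lambda'}^{1-s}=\exp\Big[-\int\{sf+(1-s)f'-f^sf'^{\,1-s}\}\Big],\qquad0<s<1.\tag{3.3}$$
Second, by Chernoff's theorem [2], any two probability measures satisfy
$$\lim_{p\to\infty}\Delta(P^{\otimes p},P'^{\otimes p})^{1/p}=\inf_{0<s<1}\int dP^s\,dP'^{\,1-s}.\tag{3.4}$$
From (3.3) with $s=1/2$ and the Cauchy–Schwarz inequality,
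$$\Delta(P_\Lambda,P_{\Lambda'})\ge1-\big(1-e^{-h^2(\Lambda,\Lambda')}\big)^{1/2}\ge\tfrac12e^{-h^2(\Lambda,\Lambda')}.\tag{3.5}$$

Suppose that $F$ and $F'$ are the laws of the coordinatewise maxima of Poisson processes with intensities $\Lambda$ and $\Lambda'$. Splitting a process of intensity $n\Lambda$ at random into $n$ parts and taking maxima produces a sample from $F$. Therefore
$$\Delta(F^{\otimes n},F'^{\otimes n})\ge\Delta(P_{n\Lambda},P_{n\Lambda'}).\tag{3.6}$$

We may assume that $\eta>0$, so that $c^*>0$.

*Case 1: $c^*<\infty$.* By Lemma 2.2 there are $\theta$ and $x_0$ with
$$C(G,G_\theta)\le c^*,\qquad|G(x_0)-G(x_0-\theta)|>2\eta.$$
Replace $\theta$ by $\theta^{(t)}$ with $t<1$ close to one. By (2.4) we may then assume that $C(G,G_\theta)<c<c^*$ for some $c$.

Put $\omega(u)=\Delta(P_{u\Lambda_G},P_{u\Lambda_{G_\theta}})$. By (3.5), $\omega(u)\to1$ as $u\to0$. A process of intensity $u\Lambda$ can be obtained by superposing and thinning $\lceil u\rceil$ processes of intensity $\Lambda$. Hence (3.3) and (3.4) give a constant $a>0$ such that
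$$\omega(u)\ge ae^{-cu}\qquad(u>0).$$

Apply Lemma 2.4 with $c_q=c$ and $B_q=q$, and define
$$F_\varepsilon=G\Big(\cdot-\sum_j\varepsilon_j\theta^{(t_j)}\Big)\in D(G).$$
The series converges because $|\theta^{(t)}|\le t^{1/2}|\theta|$ for $t\le1$. By (3.6), translation invariance and (2.4), we have $\Delta_j(n)\ge\omega(nt_j)$. So (2.7) implies (2.8).

Set $x_j=T_{t_j}x_0+\sum_{p<j}\varepsilon_p\theta^{(t_p)}$. Since $G^{1/t}(T_tx)=G(x)$,
$$F_\varepsilon^{N(n_j)}(x_j)=G\Big(x_0-\varepsilon_j\theta-\sum_{p>j}\varepsilon_p\theta^{(t_p/t_j)}\Big)=G(x_0-\varepsilon_j\theta)+o(1).$$
Let $\hat\varepsilon_j$ be the value $b\in\{0,1\}$ for which $G(x_0-b\theta)$ is nearer to $\hat G_{n_j}(x_j)$, with ties resolved as $0$. If $\hat\varepsilon_j\ne\varepsilon_j$, then
$$\|\hat G_{n_j}-F_\varepsilon^{N(n_j)}\|\ge\eta-o(1).$$
Lemma 2.5 completes this case.

*Case 2: $c^*=\infty$.* Apply Lemma 2.4 with $c_q=me^{q+q^2}$ and $B_q=e^{3q^2}$. For $s>0$ define $w_\varepsilon(s)\ge1$ by
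$$\log w_\varepsilon(s)=\sum_j\varepsilon_j\Big(q_j-\frac{|\log(s/t_j)|}{q_j}\Big)_+.$$
The $j$th term is supported on $[t_je^{-q_j^2},t_je^{q_j^2}]$. By (2.7) these intervals are disjoint and tend to zero. As a function of $\log s$, the $j$th term has Lipschitz constant $1/q_j\le1/2$. Hence, uniformly in $\varepsilon$,
$$\frac{w_\varepsilon(ts)}{w_\varepsilon(t)}\le\max(s,1/s)^{1/2},\qquad\lim_{t\to0}\frac{w_\varepsilon(ts)}{w_\varepsilon(t)}=1\quad(s>0).\tag{3.7}$$

Let $\mu_\varepsilon(dz)=w_\varepsilon(\min_iz_i)\,\mu(dz)$, and let $\Lambda_\varepsilon$ be its image under $g$. With $\mathbf 1=(1,\dots,1)$, we have $\mu\{\min_iz_i\le s\}=s\,l(\mathbf 1)\le ms$. By (3.7), $\mu_\varepsilon$ is therefore finite on compact sets. Let $F_\varepsilon$ be the law of the maximum of a Poisson process with intensity $\Lambda_\varepsilon$. It is a distribution on $\mathbb R^m$ with continuous marginals.

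For $y\in(0,\infty)^m$, homogeneity, (3.7) and dominated convergence give
$$-\log F_\varepsilon(g(ty))=t\int_{\{z_i<y_i\text{ for some }i\}}w_\varepsilon(t\min_iz_i)\,\mu(dz)\sim t\,w_\varepsilon(t)\,l(y)\tag{3.8}$$
as $t\to0$, uniformly in $\varepsilon$. The function $tw_\varepsilon(t)$ increases continuously from zero, so we can choose $t=t(N)\to0$ with $Ntw_\varepsilon(t)=1$. Then $F_\varepsilon^N(T_tx)\to G(x)$. Thus $F_\varepsilon\in D(G)$ for every $\varepsilon$.

If $\varepsilon$ and $\varepsilon'$ differ only in place $j$, then
$$h^2(\Lambda_\varepsilon,\Lambda_{\varepsilon'})\le e^{q_j}\mu\{\min_iz_i\le t_je^{q_j^2}\}\le c_{q_j}t_j.$$
Since $c_q/B_q\to0$, condition (2.8) follows from (2.7), (3.5) and (3.6).

Finally let $x_j=g(t_je^{-q_j/2}\mathbf 1)$. By (3.8),
$$-\log F_\varepsilon^{N(n_j)}(x_j)\sim l(\mathbf 1)\exp\{-q_j/2+\varepsilon_j(q_j-\tfrac12)\}.$$
So $F_\varepsilon^{N(n_j)}(x_j)=1-\varepsilon_j+o(1)$. Put $\hat\varepsilon_j=1$ if $\hat G_{n_j}(x_j)<1/2$, and $\hat\varepsilon_j=0$ otherwise. A wrong guess implies an estimation error of at least $1/2-o(1)$. Lemma 2.5 completes the proof. ∎

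**Proof of Theorem 1.2.** Admissibility was defined without reference to $G$. Take the largest $K\le n$ for which some element of $\mathcal G_0$ is $K$-admissible. Let $\hat G_n$ be the first such element in a fixed enumeration of $\mathcal G_0$. If there is no such $K$, take the first element of $\mathcal G_0$.

By (3.1), for each fixed $K$ and all large $n$, both $\hat G_n$ and $G^{(n)}$ are $K$-admissible. Hence $\|\hat G_n-G^{(n)}\|\le D_{n,K}$, and (3.2) gives the result. ∎

**Proof of Corollary 1.3.** By Theorems 1.1 and 1.2, strong consistency is possible exactly when $e_G(c^*)=0$, and the estimator of Theorem 1.2 then achieves it. We have $e_G(0)=0$ and $e_G(\infty)=1/2$. If $G$ is rigid, then $e_G(c)=0$ for all finite $c$. If it is not, Lemma 2.2 and (2.4) give $e_G(c)>0$ for all $c>0$. ∎

**Proof of Theorem 1.4.** Let $V=\{\theta:h(\Lambda_G,\Lambda_{G_\theta})<\infty\}$. By Lemma 2.2, $G$ is rigid exactly when $V=\{0\}$. The set $V$ is an additive group, by translation invariance and the triangle inequality. By (2.4) it is invariant under $\theta\mapsto\theta^{(t)}$.

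Suppose that the non-zero coordinates of $\theta\in V$ involve several different indices. Pick one of these indices, say $\gamma$, and choose $t$ with $t^{-\gamma}=2$. In $\theta^{(t)}-2\theta\in V$ the coordinates with index $\gamma$ vanish, while the other non-zero coordinates remain non-zero. Repeating this step, we need only consider vectors $\theta$ whose non-zero coordinates share one index $\gamma<-1/2$. Put $\alpha=-1/\gamma\in(0,2)$.

After an affine change of coordinates, the marginals with index $\gamma$ are $\exp\{-(-x)_+^\alpha\}$. Reverse the sign of these coordinates, and transform every other coordinate by $y_j\mapsto(-\log G_j(y_j))^{1/\alpha}$. This leaves the Hellinger distance unchanged. It turns $\Lambda_G$ into the image $M$ of $\mu$ under $z\mapsto z^{1/\alpha}$. So we must decide when $h^2(M,M_\theta)<\infty$, where $M_\theta$ is the translate of $M$ by $\theta$. The sign of $\theta$ is immaterial.

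The two measures agree outside the union of the sets $\{y_i<\infty\}$ with $\theta_i\ne0$. It is therefore enough to treat each of these sets separately, and on such a set we may assume that $\theta_i>0$.

Use the coordinates $v=y_i$ and $y/y_i$. Under $M$, homogeneity shows that $v$ has density $f(v)=\alpha v^{\alpha-1}$, and that given $v$ the vector $y/y_i$ has the law of $W^{(i)}$. Under $M_\theta$, the density of $v$ is $f(v-\theta_i)$ for $v>\theta_i$. The conditional law of $y/y_i$ is then that of $(1-t)W^{(i)}+t\theta/\theta_i$, with $t=\theta_i/v$.

Write $h_i^2(t)$ for the squared Hellinger distance in (1.4). The contribution of $\{y_i<\infty\}$ to $h^2(M,M_\theta)$ is
$$\theta_i^\alpha+\int_{\theta_i}^\infty\big\{\sqrt{f(v)}-\sqrt{f(v-\theta_i)}\big\}^2dv+\int_{\theta_i}^\infty\sqrt{f(v)f(v-\theta_i)}\;h_i^2(\theta_i/v)\,dv.$$
The first integral is finite because $0<\alpha<2$. The second converges near $v=\theta_i$ because $h_i^2\le2$. The substitution $t=\theta_i/v$ shows that it converges at infinity exactly when (1.4) holds. This proves the general criterion.

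In the bivariate case we may take $\theta=(1,0)$. The map in (1.4) then translates $\log R_2^{(1)}$ by $\alpha\log(1-t)$. Let $\pi$ be the restriction to $\mathbb R$ of the law of this variable.

If $\pi$ charges a Lebesgue null set $S$, then by Fubini's theorem almost every translate of $\pi$ gives $S$ mass zero. So $h_1^2(t)\ge\pi(S)$ for almost all $t$, and (1.4) fails. If $\pi$ has a density $p$, then (1.4) is equivalent to
$$\int_0^1\big\|\sqrt{p(\cdot+t)}-\sqrt p\,\big\|_{L^2}^2\;t^{-1-\alpha}\,dt<\infty.$$
Since $0<\alpha/2<1$, this says precisely that $\sqrt p\in H^{\alpha/2}(\mathbb R)$. ∎
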